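# The cost of bounding utility matrices in lexicographic possibilistic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Decision Process; Possibility theory; Lexicographic comparisons; Computational complexity

**Abstract.** Lexicographic criteria rank the policies of a possibilistic Markov Decision Process by their matrices of trajectories. Since these matrices are exponentially large, Ben Amor, El Khalfi, Fargier and Sabbadin keep only $l$ lines and $c$ columns, and state that dynamic programming optimizes the resulting criterion in polynomial time. We show that no algorithm does so unless P = NP, and we locate the limit. Policies are deterministic and are evaluated from a given initial state. For the optimistic criterion on infinite trajectories, a best stationary policy can be found in polynomial time when $l\le 2$, and is NP-hard to find for every fixed $l\ge3$ and $c\ge1$. For fixed $l\ge2$, a policy with $l-1$ memory states is optimal among all policies and can be computed in polynomial time. Over a finite horizon, with the bounds and the scale part of the input, memory no longer restores tractability. The threshold problem is NP-hard when $l$ and $c$ are unary. It is PSPACE-complete for history-dependent policies when $l$ is binary, even if only columns are cut.

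## 1. Introduction

Possibilistic Markov Decision Processes [13] model sequential decisions when plausibility and preference are known only on an ordinal scale. Their usual criteria, the optimistic and pessimistic qualitative utilities [4], are easy to optimize but leave many policies tied. The lexicographic refinements of Fargier and Sabbadin [8] address this drowning effect. Ben Amor, El Khalfi, Fargier and Sabbadin carried these refinements over to decision trees and finite-horizon problems [3] and to stationary problems [1,2].

In this approach the value of a policy is a matrix with one line per trajectory. To control its size, [2] compares only the first $l$ lines and $c$ columns of the ordered matrices. The case $l=c=1$ is the classical criterion. For all $l$ and $c$, Algorithm 4 of [2] is stated to return an optimal policy in polynomial time, and Proposition 8 of [2] asserts the optimality of the corresponding policy iteration.

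We ask how large $l$ and $c$ can be before exact optimization becomes intractable. A small example shows that both algorithms can miss the optimum at $(l,c)=(2,1)$. For the optimistic criterion on infinite trajectories, we repair this for two lines and any number of columns, and prove that the stationary problem is NP-hard from three lines on. We then allow arbitrary history-dependent policies over a finite horizon. When the bounds and the scale may grow, cutting columns alone makes that problem PSPACE-complete.

To our knowledge, these are the first hardness results for the bounded criteria. The closest possibilistic work is that of Fargier, Ben Amor and Guezguez [7]. They show that weakly monotonic criteria are tractable in decision trees, whereas the numerical Choquet criteria are NP-hard. In the probabilistic setting, Haase and Kiefer [10] prove PSPACE-completeness for the probability of meeting a budget in an acyclic MDP, with costs written in binary. Our instances use only the order of the utility levels, and all their transitions are fully possible.

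The reductions borrow two known schemes. Letting a path that chooses truth values obstruct a path that checks clauses is classical for disjoint path problems [6,9]; see also [5], where only one of two paths has to be shortest. Letting chance play the universal quantifiers goes back to [12], and side exits serve as incentives in [10]. The main new device uses the ties created by column truncation to store and read back a sequence of bits.

Section 2 fixes the definitions and gives the counterexample. Section 3 treats the infinite horizon and Section 4 the finite horizon. The proofs are in Appendix A.

## 2. Background and notations

### 2.1. Possibilistic Markov Decision Processes

A possibilistic MDP (ΠMDP) has a finite set $S$ of states and a nonempty finite set $A_s$ of actions in each state. It also has normalized possibility distributions $\pi(\cdot|s,a)$ and utilities $\mu(s)$. All degrees belong to a finite scale $L\subset[0,1]$ containing 0 and 1. A *transition* is a triple $(s,a,s')$ with $\pi(s'|s,a)>0$. We fix an initial state $s_0$. A *history* is a finite path of transitions from $s_0$.

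A *policy* assigns an action to each history. It is *stationary* if the action depends only on the current state. It has *$m$ memory states* if the action depends only on the current state and on a variable in $\{1,\dots,m\}$, which is updated from its previous value and the observed transition. Stationary policies are those with one memory state.

### 2.2. Bounded lexicographic comparisons

A *line* is a nondecreasing word of length $c$ over $L$. Lines are ordered lexicographically. For a word $w$, let $\langle w\rangle$ be the line formed by its $c$ smallest letters, completed by 1's if necessary. Put $x\otimes y=\langle xy\rangle$. This operation is associative and commutative, and satisfies $\langle ww'\rangle=\langle w\rangle\otimes\langle w'\rangle$. Moreover, for lines $x,y,z$,

$$x\otimes y\le x,\qquad\quad x\le y\ \Rightarrow\ x\otimes z\le y\otimes z. \tag{1}$$

Indeed, sorted words completed by 1's are compared through the multiplicities of their letters, starting from the lowest level. Adding the same letters to both preserves this comparison, and truncation preserves weak inequalities.

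The line of a trajectory of length $E$ is $\langle\mu_0\pi_1\mu_1\cdots\pi_E\mu_E\rangle$, where $\mu_i$ and $\pi_i$ are its successive utilities and possibilities. Along an infinite trajectory, the lines of the prefixes are nonincreasing, hence eventually constant. Their final value is the line of the trajectory.

**Definition 1.** For $E\in\mathbb N\cup\{\infty\}$, the matrix $U_E(\delta)$ lists the $l$ greatest lines of the length-$E$ trajectories of $\delta$ from $s_0$, with multiplicity and in nonincreasing order. Missing lines are filled with a symbol $\bot$ smaller than every line. Matrices are compared lexicographically, line by line. The *optimistic* problem is to maximize $U_E(\delta)$, and the *pessimistic* problem is to minimize it.

The optimistic order is the bounded lmax(lmin) relation of [2, Eq. (18)]. Minimization corresponds to the bounded lmin(lmax) criterion after replacing $\mu$ by $1-\mu$, as in [2, Proposition 4].

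Two conventions differ from those of [2]. First, when one matrix is an initial part of another, [2] prefers the shorter one. Second, [2] obtains the infinite-horizon value as the limit of $U_E(\delta)$, which need not exist.

**Example 1.** Consider four states with one action each and the fully possible transitions $s_0\to t$, $t\to s_0$, $t\to u$, $u\to z$ and $z\to z$. Let $\mu(z)=0$ and let the other utilities be 1. For $(l,c)=(2,1)$ and $E\ge2$, the matrix $U_E$ is $(1,1)^\top$ when $E$ is even and $(1,0)^\top$ when $E$ is odd.

Our upper bounds refer to Definition 1. Our hardness results hold under either set of conventions: in the hard instances every policy has at least $l$ trajectories, and the policies considered satisfy $U_E=U_\infty$ for all large $E$.

### 2.3. Truncation and the principle of optimality

Truncation can turn a strict inequality between first lines into a tie. The second lines then decide, possibly in the opposite direction.

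**Example 2.** Let $(l,c)=(2,1)$. The process moves deterministically from $s_0$ to $t$ and from $t$ to $s$, with $\mu(s_0)=\mu(s)=1$ and $\mu(t)=\frac12$. In $s$, action $a$ leads to two absorbing states of utilities 1 and 0. Action $b$ leads to two absorbing states of utility $\frac12$. All transitions are fully possible. For every horizon $E\ge3$ the matrices are as follows.

| | action $a$ | action $b$ |
|---|---|---|
| from $s$ | $(1,0)^\top$ | $(\frac12,\frac12)^\top$ |
| from $s_0$ | $(\frac12,0)^\top$ | $(\frac12,\frac12)^\top$ |

Bounded value iteration and bounded policy iteration compare the matrices issued from $s$, so they select $a$. From $s_0$, only $b$ is optimal.

Thus the optimality statements of [2] fail, and there may be no stationary policy that is optimal from every state. This is why we fix $s_0$. It remains to see whether another algorithm can succeed.

## 3. Bounded utility optimization over an infinite horizon

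### 3.1. Three lines are intractable for stationary policies

**Proposition 1.** *Fix $l\ge3$ and $c\ge1$. Given a ΠMDP and a matrix $B$, it is NP-complete to decide whether some stationary policy satisfies $U_\infty(\delta)\ge B$. Hardness holds for a fixed $B$, with $L=\{0,\frac12,1\}$ and possibilities in $\{0,1\}$. On these instances, every stationary policy satisfies $U_E=U_\infty$ for $E\ge(c+1)|S|$.*

The reduction launches two walks in the same graph. The first must keep the value 1. The second has already dropped to $\frac12$, and can improve the matrix only by reaching a state where it splits in two. Under a stationary policy, two walks that meet never separate, so the walks must be disjoint.

### 3.2. Policies with memory and the case of two lines

When $l$ is fixed, stationarity is the only obstacle.

**Proposition 2.** *Fix $l\ge1$, and let $c$ be given in unary. The maximum of $U_\infty$ over all policies can be computed in polynomial time, together with a policy that attains it and has $\max(1,l-1)$ memory states.*

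For $l\le2$ this policy is stationary, which gives the exact threshold.

**Corollary 1.** *Assume P ≠ NP, and fix $l,c\ge1$. A stationary policy maximizing $U_\infty$ among stationary policies can be computed in polynomial time if and only if $l\le2$.*

The memory bound is the best possible in terms of $l$.

**Proposition 3.** *For every $l\ge2$, with $c=l-1$, there is a ΠMDP in which attaining the maximum of $U_\infty$ over all policies requires $l-1$ memory states.*

### 3.3. The pessimistic criterion

Complementing the utilities exchanges maximization and minimization, so Corollary 1 does not transfer to the pessimistic criterion. In fact, one line is already hard there.

**Proposition 4.** *Fix $l\ge1$ and $c\ge2$. Given a ΠMDP and a matrix $B$, it is NP-hard to decide whether some stationary policy satisfies $U_\infty(\delta)\le B$.*

## 4. Bounded utility optimization over a finite horizon

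### 4.1. Hardness for unrestricted policies

Proposition 2 might suggest that allowing memory gives an algorithm polynomial in $l$, $c$ and the size of the process. We now rule this out, unless P = NP.

An instance of the *threshold problem* consists of a ΠMDP, integers $E$ and $c$ in unary, an integer $l$ in binary, and a matrix $B$ of $l$ lines. The matrix is given by its distinct lines and their multiplicities. The question is whether some policy satisfies $U_E(\delta)\ge B$ (optimistic version) or $U_E(\delta)\le B$ (pessimistic version).

**Proposition 5.**

1. *Over all policies, both versions of the threshold problem are PSPACE-complete.*
2. *If $l$ is given in unary, both versions are NP-hard over every class of policies that contains the stationary ones. The optimistic version over all policies is then NP-complete.*

*Hardness holds even if all possibilities are 0 or 1, the process is acyclic apart from one absorbing state, and every policy has exactly $l$ trajectories.*

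The last condition means that no line is discarded. Only columns are cut.

In the reduction, a history stores a bit by containing or omitting one occurrence of a utility level. That occurrence pushes one letter out of the first $c$ columns and creates a tie as in Example 2. The best action at a later state therefore reveals the bit. This action also brings the number of occurrences to one, so the next bit is found at a known position. Additional trajectories make both values of the bit equally profitable, which leaves the policy free to store any truth assignment.

### 4.2. Tractable cases

The next proposition shows that the reduction needs $c$ and $|L|$ to grow, and also $l$ in the optimistic case.

**Proposition 6.** *Let $E$ and $c$ be unary. A policy that is optimal among all policies can be computed:*

1. *for either criterion, in time polynomial in the input size and in $\binom{c+|L|-1}{c}$, hence in polynomial time if $c$ or $|L|$ is fixed;*
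2. *for the optimistic criterion, in polynomial time if $l$ is fixed;*
3. *for either criterion, in polynomial time if $l$ is unary and $c\ge2E+1$.*

Item 1 uses the standard augmentation of the state by an accumulated value. Item 3 is the recursion of [2] with time-dependent decisions, which is exact when only lines are cut.

Item 1 gives running time $2^{O(c+|L|)}$ times a polynomial. This is optimal under the Exponential Time Hypothesis [11], which excludes $2^{o(n)}$-time algorithms for 3-SAT on $n$ variables.

**Corollary 2.** *Under the Exponential Time Hypothesis, neither version of the threshold problem can be solved in time $2^{o(c+|L|)}$ times a polynomial in the input size, even with $l$ in unary.*

## 5. Conclusion

Bounded matrices are small, but optimizing them exactly is hard. For the optimistic criterion on infinite trajectories, stationary optimization is polynomial up to two lines and NP-hard beyond. For fixed $l\ge2$, using $l-1$ memory states removes the difficulty. Over a finite horizon with unrestricted policies, keeping polynomially many complete lines is tractable, whereas cutting only columns gives a PSPACE-complete problem. These worst-case results are compatible with the good approximation quality that [2] reports on random instances.

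We have not classified the stationary pessimistic problem with one column. We also leave open whether the exponent of the running time in Proposition 2 must depend on $l$.

## Appendix A. Proofs of propositions

In all constructions below, every transition has possibility 1.

The proofs of Propositions 3 and 5 use the following shorthand. Named states have utility 1. An *arc labelled $w$* is a deterministic path through fresh states whose utilities spell $w$. If $w$ is empty, the path has one fresh state of utility 1. An action consisting of several arcs has the first states of these arcs as its successors. An *exit* is an arc to a common absorbing state of utility 1.

**Proof of Proposition 1.** For membership in NP, guess a stationary policy, delete all other actions, and compute the matrix by Proposition 2.

For hardness, take a CNF formula with variables $x_1,\dots,x_n$ and nonempty clauses $C_1,\dots,C_m$. Build a directed graph with vertices $v_0,\dots,v_n$, vertices $q_0,\dots,q_m$, and a vertex $o_{y,j}$ for each literal $y$ of each clause $C_j$. There are two kinds of arcs.

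- For each literal $y\in\{x_i,\neg x_i\}$, the *route of $y$* goes from $v_{i-1}$ to $v_i$ through all the vertices $o_{y,j}$, in **decreasing** order of $j$.
- For each $y\in C_j$, there are arcs $q_{j-1}\to o_{y,j}$ and $o_{y,j}\to q_j$.

Each arc is a deterministic action. The $q_j$ have utility $\frac12$ and the other vertices have utility 1. The state $v_n$ is absorbing. The state $q_m$ has one action, with two absorbing successors of utility $\frac12$.

The initial state has utility 1 and one action, with the following $l$ successors:

- the vertex $v_0$;
- the first state of a chain of $c$ states of utility $\frac12$ that leads to $q_0$;
- $l-3$ absorbing states of utility 1;
- one absorbing state of utility 0.

Let $B$ consist of $l-2$ lines $(1,\dots,1)$ followed by two lines $(\frac12,\dots,\frac12)$.

A stationary policy determines a walk $X$ from $v_0$ and a walk $Y$ from $q_0$. Each walk yields two trajectories if it reaches $q_m$, and one otherwise. The trajectories of $Y$ always have the line $(\frac12,\dots,\frac12)$.

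Suppose that the formula is satisfiable. Let $X$ follow the routes of the false literals. Let $Y$ go from each $q_{j-1}$ to $q_j$ through a true literal of $C_j$. These paths are disjoint, so a stationary policy realizes both. Its matrix is $B$.

Conversely, suppose that $U_\infty(\delta)\ge B$. To obtain $l-2$ lines $(1,\dots,1)$, the walk $X$ must avoid every $q_j$. Hence it follows one route for each variable, visits every $v_i$, and yields one trajectory. The last line of the matrix cannot be $(0,\dots,0)$, so $Y$ yields two trajectories and reaches $q_m$. By stationarity $Y$ never meets $X$, since it would then end in $v_n$. In particular, $Y$ avoids all the $v_i$.

Give $q_j$ and $o_{y,j}$ the index $j$. Along $Y$ the index goes from 0 to $m$, and it increases only on arcs $q_{j-1}\to o_{y,j}$. So for every $j$, the walk $Y$ visits some $o_{y,j}$, and $X$ does not use the route of that literal $y$. Declaring true the literals whose routes $X$ does not use satisfies every clause.

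Finally, each trajectory of a stationary policy is a simple path followed by a repeated simple cycle. Distinct trajectories separate within $|S|$ steps, and each has traversed its cycle $c$ times after $(c+1)|S|$ steps. Hence $U_E=U_\infty$ from then on. □

**Proof of Proposition 2.** Give the transition $(s,a,s')$ the weight $\langle\mu(s)\,\pi(s'|s,a)\rangle$. The weight of a path is the $\otimes$-product of the weights of its transitions, or the eventual value of this product if the path is infinite. The weight of an infinite trajectory is then its line.

*Step 1: best paths.* Let $d(s,t)$ be the greatest weight of a finite path from $s$ to $t$. By (1), deleting a cycle cannot decrease a weight. So $d(s,t)$ is attained by a simple path, which the Bellman–Ford recursion computes. We likewise obtain the greatest weight $z(t)$ of a nonempty closed path at $t$.

The greatest weight of an infinite path from $s$ is

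$$v(s)=\max_t\ d(s,t)\otimes z(t)^{\otimes c},$$

where $t$ ranges over the states for which both terms exist. Each term is attained by going to $t$ and looping forever, because the powers of a line are constant from the $c$-th on. Conversely, every infinite path visits some $t$ infinitely often, so (1) bounds its weight by the corresponding term.

For each $s$, choose a transition $f(s)$, of weight $x$ and with endpoint $s'$, such that $x\otimes v(s')=v(s)$. The first transition of a best infinite path has this property. If we follow $f$ from $s$, every finite prefix has weight at least $v(s)$ by (1). So the resulting infinite path has weight exactly $v(s)$.

*Step 2: skeletons.* A *skeleton* is a rooted tree with at most $l$ leaves in which every inner node, called a *fork*, has at least two children. Each fork is labelled by a state $t$ and an action $a\in A_t$. The edges to its children are labelled by distinct transitions $(t,a,t')$.

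The *entry state* of the root is $s_0$, and that of any other node is the endpoint $t'$ of its incoming transition. We require the state of each fork $j$ to be reachable from its entry state. We fix a best simple path $P_j$ between the two, which may be empty.

Each leaf defines an infinite trajectory: concatenate the paths $P_j$ and the edge transitions from the root to the leaf, then follow $f$. The *value* of the skeleton is the ordered matrix of the lines of these trajectories, completed by $\bot$.

The trajectories that supply the lines of $U_\infty(\delta)$ choose the same action after the same history. Their branching points therefore define a skeleton. By (1), replacing the pieces between and after these points by best paths decreases no line. So this skeleton has value at least $U_\infty(\delta)$.

A skeleton has at most $2l-1$ nodes. For fixed $l$ we can thus enumerate all skeletons in polynomial time and select one, $\Sigma$, of greatest value. Its first line is $v(s_0)$, since the one-leaf skeleton achieves that line and no line is greater.

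It remains to give a policy that has, for each leaf of $\Sigma$, a separate trajectory with the line of that leaf. Its matrix is then at least the value of $\Sigma$, so it equals this value and is optimal.

*Step 3: the policy.* If $\Sigma$ has one leaf, play the action of $f(s)$ in each state $s$.

Otherwise, number the forks $1,\dots,k$, where $k\le l-1$ and the root is 1. These numbers are the memory states, and the initial memory is 1. The policy is as follows.

- With memory $j$, in a state of $P_j$ other than the last, play the action used by $P_j$ and keep memory $j$.
- With memory $j$, in the last state of $P_j$, play the action of fork $j$. If the observed transition leads to a child fork $j'$, set the memory to $j'$. If it leads to a leaf, set the memory to 1.
- With memory 1, in a state $s$ outside $P_1$, play the action of $f(s)$ and keep memory 1.

All other choices are arbitrary. Memory 1 thus serves both for the root and for all the leaves. The trajectory of a leaf is consistent with this policy until its final part, which follows $f$, first meets $P_1$. We show that such a meeting causes no loss.

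For $u$ on $P_1$, let $P_1^u$ be the part of $P_1$ up to $u$, and let $p_u$ be its weight. Let $\tau$ be a leaf trajectory of weight $v(s_0)$. Since $\tau$ begins with $P_1$,

$$p_u\otimes v(u)=v(s_0)\qquad\text{for every }u\text{ on }P_1. \tag{2}$$

We claim that the policy has a trajectory $\tau^*$ of weight $v(s_0)$ that begins with $P_1$. If the final part of $\tau$ avoids $P_1$, take $\tau^*=\tau$. Otherwise, let it first meet $P_1$ at $u$. Up to that moment, $\tau$ consists of $P_1^u$ followed by a nonempty closed path $\Gamma$, of weight $g$. Hence $p_u\otimes g\otimes v(u)=v(s_0)$, and (2) gives $v(s_0)\otimes g=v(s_0)$. For every $j$ we get

$$p_u\otimes g^{\otimes j}\ \ge\ p_u\otimes v(u)\otimes g^{\otimes j}=v(s_0).$$

The memory is 1 at both ends of $\Gamma$. So $\tau^*=P_1^u\,\Gamma\,\Gamma\cdots$ is a trajectory of the policy, and the claim follows.

For $u$ on $P_1$, let $\rho_u$ be the suffix of $\tau^*$ after $P_1^u$, and let $r_u$ be its weight. This suffix is consistent with the policy started in $u$ with memory 1. By (2), $p_u\otimes r_u=p_u\otimes v(u)$.

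Now take any leaf trajectory whose final part first meets $P_1$ at $u$, and replace its continuation from that point by $\rho_u$. The trajectory begins with $P_1^u$, so its weight up to the meeting has the form $p_u\otimes q$. Its new weight is

$$q\otimes p_u\otimes r_u=q\otimes p_u\otimes v(u),$$

which is its old weight. The modified trajectories are consistent with the policy. They remain distinct, because each is unchanged up to the entry state of its leaf. □

**Proof of Proposition 3.** Take levels $\alpha_1<\dots<\alpha_c<\beta_1<\dots<\beta_c<1$. For $1\le j\le c$, let $y_j$ be the word $\beta_1\cdots\beta_{c-j+1}$ followed by $j-1$ further copies of $\beta_{c-j+1}$. The state $s_0$ has $c$ actions. Action $j$ consists of an exit labelled $y_j$ and an arc back to $s_0$ labelled $\alpha_j$.

A policy amounts to the sequence $j_1,j_2,\dots$ of actions played at successive visits to $s_0$. For $i\le c+1$, let $r_i$ be the line of the trajectory that exits at visit $i$. It consists of $\alpha_{j_1},\dots,\alpha_{j_{i-1}}$ in sorted order, followed by the first $c-i+1$ letters of $y_{j_i}$. We have $r_1>\dots>r_{c+1}$, and every other trajectory has a line at most $r_{c+1}$. So these $l=c+1$ lines form the matrix.

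The first $c-i+1$ letters of $y_j$ are $\beta_1\cdots\beta_{c-i+1}$ if $j\le i$, and form a smaller word if $j>i$. Thus $r_1$ is maximal exactly when $j_1=1$.

Suppose that $i\le c$ and that $(r_1,\dots,r_i)$ is maximal exactly when $j_h=h$ for $h<i$ and $j_i\le i$. Under these conditions, maximizing the first $i$ letters of $r_{i+1}$ forces $j_i=i$. Its remaining letters are then maximal exactly when $j_{i+1}\le i+1$.

By induction, an optimal policy plays all $c$ actions in $s_0$. This requires $c=l-1$ memory states. □

**Proof of Proposition 4.** Given a directed graph and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [9]. Add a vertex $u$ and arcs $t_1\to u\to s_2$. The two paths exist if and only if some simple path from $s_1$ to $t_2$ passes through $u$.

Replace the arcs leaving $t_2$ by one arc to a new vertex. Add a loop at every vertex without outgoing arcs, and make each arc a deterministic action. The initial state has one action with $l$ fresh successors, each leading to $s_1$. Set $\mu(t_2)=\frac13$ and $\mu(u)=\frac23$, and let all other utilities be 1.

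A stationary policy has $l$ trajectories, all with the same line, determined by its walk from $s_1$. There are three cases.

- The walk reaches $t_2$ through $u$. It is then simple up to $t_2$, and the line is $(\frac13,\frac23,1,\dots,1)$.
- The walk reaches $t_2$ and avoids $u$. The line is $(\frac13,1,\dots,1)$.
- The walk does not reach $t_2$. The first letter of the line is at least $\frac23$.

Every simple path from $s_1$ to $t_2$ is realized by a stationary policy. Taking for $B$ the matrix of $l$ copies of $(\frac13,\frac23,1,\dots,1)$ completes the reduction. As in Proposition 1, $U_E=U_\infty$ for $E\ge(c+1)|S|$. □

**Proof of Proposition 5.**

*Upper bounds.* Let $B_1>\dots>B_d$ be the distinct lines of $B$, with multiplicities $m_1,\dots,m_d$. For a policy $\delta$, let $N(\delta)\in\mathbb N^{2d}$ count its trajectories whose lines are, respectively, above $B_1$, equal to $B_1$, strictly between $B_1$ and $B_2$, and so on, ending with those equal to $B_d$. Put $N_B=(0,m_1,\dots,0,m_d)$.

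Then $U_E(\delta)\ge B$ if and only if $N(\delta)\ge N_B$ lexicographically. Likewise, $U_E(\delta)\le B$ if and only if $N(\delta)\le N_B$ lexicographically on the first $2d-1$ coordinates.

Count vectors add over the successors of an action, and addition preserves the lexicographic order. So the best vector below a history is the maximum (or minimum), over the actions, of the sum of the best vectors below its extensions. This recursion has depth $E$ and handles integers at most $|S|^E$. It runs in polynomial space.

For the optimistic version with unary $l$, guess at most $l$ distinct trajectories. Check that they choose the same action after the same history and that their matrix is at least $B$. This proves membership in NP.

*Construction.* We reduce from the PSPACE-complete problem [14] of evaluating a quantified formula

$$Q_nx_n\cdots Q_1x_1\ (C_1\wedge\dots\wedge C_m),$$

where the $C_j$ are clauses. Take $c=2n+1$ and the scale

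$$0<\gamma_1<\alpha_1<\gamma_2<\alpha_2<\dots<\gamma_n<\alpha_n<\gamma_{n+1}<1.$$

Powers denote repeated letters. Let $w_i=\gamma_1\alpha_1\cdots\gamma_{i-1}\alpha_{i-1}$ and $k_i=c-2(i-1)$. For $1\le i\le n$, define

$$h_i=\alpha_i^{k_i-1}\gamma_{i+1},\qquad d_i=\alpha_i^{k_i},\qquad H_i=w_ih_i,\qquad D_i=w_id_i.$$

Put also $T=w_{n+1}1$, $F=w_{n+1}\gamma_{n+1}$ and $Z=0^c$. These are lines, and

$$H_1>D_1>H_2>D_2>\dots>H_n>D_n>T>F>Z. \tag{3}$$

Let $u_i$ be the number of universal variables among $x_1,\dots,x_{i-1}$. Put $K_i=m2^{u_i}$ and $K=K_{n+1}$.

The process starts in $W_n$ and first *writes* the variables, in the order $x_n,\dots,x_1$.

- For $i\ge1$, the state $W_i$ has arcs with empty labels to $W_{i,0}$ and $W_{i,1}$. They form two separate actions if $x_i$ is existential, and a single action if $x_i$ is universal.
- The state $W_{i,b}$ has one action. It consists of an arc to $W_{i-1}$ labelled $\alpha_i^{\,b}$ and of $K_i$ *compensation pairs* of exits. Each pair is labelled $(D_i,D_i)$ if $b=0$, and $(H_i,Z)$ if $b=1$.

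To keep the size polynomial, the $K_i$ pairs are produced by a chain of $u_i$ states. Each has a single action with two empty arcs to the next state. The chain leads to a state whose single action consists of $m$ pairs of exits.

The process then *reads* the variables in the order $x_1,\dots,x_n$, once for each clause. It uses states $R_{j,i,\sigma}$, where the flag $\sigma\in\{0,1\}$ records whether $C_j$ has been satisfied so far.

- The state $W_0$ has one action, with an empty arc to $R_{j,1,0}$ for each $j$.
- For $i\le n$, the state $R_{j,i,\sigma}$ has two actions, the *guesses* $b'\in\{0,1\}$. Guess $b'$ has an arc labelled $\gamma_i\alpha_i^{1-b'}$ to $R_{j,i+1,\sigma'}$, where $\sigma'=1$ exactly when $\sigma=1$ or $x_i=b'$ satisfies $C_j$. It also has two exits, labelled $(h_i,Z)$ if $b'=0$, and $(d_i,d_i)$ if $b'=1$.
- The state $R_{j,n+1,\sigma}$ has one exit. Its label is empty if $\sigma=1$, and is $\gamma_{n+1}$ if $\sigma=0$.

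Take $E=|S|$, so that every trajectory reaches the absorbing state. Let $l=K(4n+1)$. Let $B$ consist of $K$ copies of each $H_i$, $2K$ copies of each $D_i$, $K$ copies of $T$, and $nK$ copies of $Z$.

*Counting trajectories.* Call a trajectory *main* if it reaches a state $R_{j,n+1,\sigma}$. Every policy has $K$ main trajectories. Each of its histories ending in $W_{i,b}$ is extended by exactly $K_i$ of them, and each ending in $R_{j,i,\sigma}$ by exactly one.

We can therefore partition the other trajectories into *groups* of four, one for each main trajectory and each index $i$. The group consists of one compensation pair leaving the main trajectory at $W_{i,b}$, and of the two exits of its guess for $x_i$. Every policy thus has exactly $l$ trajectories.

*The lines of a group.* Before a compensation exit at $W_{i,b}$, all entries exceed $\gamma_{i+1}$. The label of the exit has $c$ letters, all at most $\gamma_{i+1}$. So the line of that trajectory is the label itself.

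Consider a main trajectory that wrote $x_i=b$ and guessed $x_1,\dots,x_{i-1}$ correctly. For each $r<i$, writing and reading $x_r$ have together contributed one $\gamma_r$ and one $\alpha_r$. So when it is about to guess $x_i$, its entries are the letters of $w_i\alpha_i^{\,b}$, together with entries greater than $\gamma_{i+1}$.

An exit labelled $d_i$ then gives the line $D_i$. An exit labelled $h_i$ gives $H_i$ if $b=0$. If $b=1$ it gives $D_i$, because the final $\gamma_{i+1}$ is cut off. The group of index $i$ has the following lines.

| written $b$ | guess $b'$ | compensation pair | exits of the guess |
|---|---|---|---|
| 0 | 0 | $D_i,D_i$ | $H_i,Z$ |
| 1 | 1 | $H_i,Z$ | $D_i,D_i$ |
| 0 | 1 | $D_i,D_i$ | $D_i,D_i$ |
| 1 | 0 | $H_i,Z$ | $D_i,Z$ |

A correct guess gives $H_i,D_i,D_i,Z$, whichever bit was written.

*A wrong guess gives a matrix below $B$.* Suppose that $\delta$ guesses wrongly on some main trajectory. Let $i$ be the least index of a wrong guess, over all main trajectories. The table applies to all groups of index at most $i$, and the groups of index $r<i$ supply $K$ copies of $H_r$ and $2K$ copies of $D_r$.

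All main trajectories, and all members of groups of index greater than $i$, have lines below $D_i$. For compensation exits this follows from (3). Each of the others contains the letters of $w_i\gamma_i$, so by (1) its line is at most $\langle w_i\gamma_i\rangle<D_i$.

If some group of index $i$ has $(b,b')=(0,1)$, there are fewer than $K$ lines $H_i$. Otherwise there are exactly $K$ lines $H_i$, but some group has $(b,b')=(1,0)$, so there are fewer than $2K$ lines $D_i$. In both cases $U_E(\delta)<B$.

*Correct guesses.* If all guesses are correct, the groups supply exactly the lines of $B$ other than $T$. A main trajectory has line $T$ if its written assignment satisfies its clause, and line $F$ otherwise.

Hence $U_E(\delta)\ge B$ if and only if $\delta$ always guesses correctly and every assignment written under $\delta$ satisfies every clause. Correct guessing is always possible, since the history contains the written bits. The choice at an existential $W_i$ can be any function of the bits written earlier, and depends on nothing else. So such a policy exists if and only if the formula is true.

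*The pessimistic version.* Exchange the exits of the two guesses, leaving their continuing arcs unchanged. Label the compensation pairs $(Z,Z)$ if $b=0$, and $(D_i,Z)$ if $b=1$. Exchange the two final labels, so that a satisfied clause gives $F$. The table becomes:

| written $b$ | guess $b'$ | compensation pair | exits of the guess |
|---|---|---|---|
| 0 | 0 | $Z,Z$ | $D_i,D_i$ |
| 1 | 1 | $D_i,Z$ | $D_i,Z$ |
| 0 | 1 | $Z,Z$ | $H_i,Z$ |
| 1 | 0 | $D_i,Z$ | $D_i,D_i$ |

Let $B'$ consist of $2K$ copies of each $D_i$, $K$ copies of $F$, and $2nK$ copies of $Z$. At the least index $i$ of a wrong guess, either a line $H_i$ appears or there are more than $2K$ lines $D_i$. The lines above $H_i$ are those of $B'$, so $U_E(\delta)>B'$. With correct guesses, $U_E(\delta)\le B'$ holds exactly when every main trajectory satisfies its clause. This completes the proof of item 1.

*Item 2.* Let all quantifiers be existential. Then $K=m$ and $l=m(4n+1)$, so $l$ can be written in unary. Under any policy, each state with two actions is reached by at most one history. Every policy therefore has the same trajectories as some stationary policy. The construction is thus a reduction from SAT for every class of policies that contains the stationary ones. □

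**Proof of Proposition 6.**

1. There are $\binom{c+|L|-1}{c}$ lines. Use the recursion from the proof of Proposition 5, with one counter for each line, in decreasing order of lines. The lexicographic order on these vectors is the order on matrices in which all lines are kept. An optimum for this order remains optimal when only $l$ lines are kept. The best vector below a history depends only on its last state, its length and its line, so backward induction over these triples suffices.

2. Unfold the process into states $(s,e)$ with $0\le e\le E$, and send each $(s,E)$ to an absorbing state of utility 1. The infinite trajectories of the new process correspond to the length-$E$ trajectories of the old one, and have the same lines. Apply Proposition 2.

3. If $c\ge2E+1$, no entry is lost. Adding the entries of a history then preserves both strict inequalities and equalities between the lines of its continuations. So the ranking of the continuation matrices depends only on the state and the remaining time. Merging lists of lines and keeping the $l$ greatest is monotone in each list, by the counting argument used for (1). Backward induction on pairs $(s,e)$, storing $l$ lines for each, is therefore exact. □

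**Proof of Corollary 2.** Applied to a 3-CNF formula with $n$ variables, the reduction in item 2 of Proposition 5 has size polynomial in $n$, and $c+|L|=4n+4$. An algorithm with the stated running time would solve 3-SAT in time $2^{o(n)}$. □
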